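# A Short Proof of Input-to-State Stability for the Error Dynamics of a Geometric Algebra UAV Tracking Controller

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rubio Scola et al. use Geometric Algebra (GA) to model the tracking error of an underactuated aerial vehicle as a cascade of two linear systems with a nonlinear coupling. They prove that this error model is strongly integral input-to-state stable (Strongly iISS) when the reference acceleration is bounded and both closed-loop matrices are Hurwitz. This paper gives a short, self-contained proof under the same hypotheses. The linear response to the perturbation is subtracted from the state, and Gronwall's inequality is applied once to the remainder. No Lyapunov function, case distinction, or nonlinear stability theorem is needed. The same estimate gives input-to-state stability of the error model without any restriction on the perturbation amplitude.

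## I. INTRODUCTION

An underactuated unmanned aerial vehicle (UAV) must rotate in order to point its thrust, so its attitude error disturbs its position loop. The size of this disturbance is proportional to the commanded thrust, which grows with the position error. Stability of the two loops separately therefore does not immediately give stability of their cascade, particularly when wind is also present.

### A. Related Work

Rubio Scola et al. [1] designed a GA-based tracking controller and proved that its error dynamics are Strongly iISS [1, Theorem 1]. This property, introduced in [2], combines integral input-to-state stability (iISS) [3] with input-to-state stability (ISS) for small inputs. Their proof, the only one of this theorem that we know of, builds a nonsmooth Lyapunov function from two rescaled quadratic forms and then invokes [2, Theorem 1].

Several general results are nearby. Unforced cascades with a linearly growing coupling and an integrable driving state were treated by Panteley and Loría [4]. Asymptotically stable bilinear systems are iISS [3] and indeed Strongly iISS [2], and cascades preserve Strong iISS [5]. For a different, quaternion-based flight controller, Lopez [6] studies exponential convergence through a scalar differential inequality and discusses convergence to a bounded region under bounded disturbances.

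The closest work in method is that of Mironchenko and Ito [7], who prove iISS of bilinear systems by variation of constants, an exponential weight, and Gronwall's inequality. Hosfeld, Jacob, and Schwenninger [8] use the same tools and separate the resulting products by Young's inequality. We borrow all of these devices. The use of Gronwall's inequality for integrable perturbations of linear systems goes back to Bellman [9].

### B. Main Results

The step added here is to apply Gronwall's inequality to the difference between the state and the forced response of the uncoupled linear system. The perturbation enters this difference only after multiplication by the rotational error, which decays exponentially.

For the error model of [1], with bounded reference acceleration and Hurwitz closed-loop matrices, this gives:

- An elementary proof of [1, Theorem 1], with explicit comparison functions.
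- ISS for perturbations of any amplitude.
- Exponential convergence of the tracking error to the linear forced response, for every bounded perturbation.

Section II fixes the notation. Section III recalls the error model and bounds its coupling term. Section IV contains the theorem and its proof. Section V compares the argument with earlier ones, and Section VI concludes.

## II. NOTATION AND TERMINOLOGY

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. Vectors and bivectors of 3-space are identified with their coordinate columns in orthonormal bases.

A rotor has the form $R=\exp(-\mathbf j\theta/2)$, where $\mathbf j$ is a unit bivector, so that $\|\mathbf j\theta\|=|\theta|$. Its reverse $R^\dagger$ is its inverse. The map $\mathbf a\mapsto R\mathbf aR^\dagger$ is the rotation through the angle $\theta$ in the plane of $\mathbf j$.

We use Gronwall's inequality in the following form [9]. Let $a\ge0$, and let $y,h$ be continuous and nonnegative on $[0,T]$. If $y(t)\le a+\int_0^t h(s)y(s)\,ds$ for all $t\in[0,T]$, then

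$$
y(T)\le a\exp\Big(\int_0^T h(s)\,ds\Big). \tag{1}
$$

## III. THE GA-BASED ERROR MODEL

### A. State Space Representation

The model and controller in this subsection are those of [1]. The vehicle has mass $m$, position $\boldsymbol\xi$, and orientation rotor $R$, and gravity is $g\mathbf e_3$. The thrust has magnitude $f$ and direction $\mathbf t=R\mathbf nR^\dagger$, where $\mathbf n$ is a given unit vector that may vary with time. The reference position is $\boldsymbol\xi_{\rm d}$.

A virtual input $u_1$ determines the thrust magnitude and the desired direction $\mathbf t_{\rm d}=R_{\rm d}\mathbf nR_{\rm d}^\dagger$ through

$$
f=m\|g\mathbf e_3-u_1\|,\qquad \frac fm\,\mathbf t_{\rm d}=g\mathbf e_3-u_1. \tag{2}
$$

The error rotor and the thrust direction error are

$$
R_{\rm e}=R^\dagger R_{\rm d}=\exp(-\mathbf j_{\rm e}\theta_{\rm e}/2),\qquad
\mathbf t_{\rm e}=R^\dagger(\mathbf t_{\rm d}-\mathbf t)R=R_{\rm e}\mathbf nR_{\rm e}^\dagger-\mathbf n. \tag{3}
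$$

Let $x_1=(\boldsymbol\xi-\boldsymbol\xi_{\rm d},\ \dot{\boldsymbol\xi}-\dot{\boldsymbol\xi}_{\rm d})\in\mathbb R^6$ and $x_2=(\mathbf j_{\rm e}\theta_{\rm e},\ \boldsymbol\Omega_{\rm e})\in\mathbb R^6$, where $\boldsymbol\Omega_{\rm e}=\boldsymbol\Omega-\boldsymbol\Omega_{\rm d}$ is the angular velocity error. With a perturbation $w(t)\in\mathbb R^3$, the tracking error dynamics are

$$
\begin{aligned}
\dot x_1&=A_1x_1+B_1\big(u_1-\ddot{\boldsymbol\xi}_{\rm d}+d+w\big),\qquad d:=\frac fm\,\mathbf t_{\rm e},\\
\dot x_2&=A_2x_2+B_2\big(u_2-\dot{\boldsymbol\Omega}_{\rm d}\big),
\end{aligned} \tag{4}
$$

where

$$
A_1=A_2=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad B_1=B_2=\begin{bmatrix}0\\ I\end{bmatrix}.
$$

The controller is

$$
u_1=-K_1x_1+\ddot{\boldsymbol\xi}_{\rm d},\qquad u_2=-K_2x_2+\dot{\boldsymbol\Omega}_{\rm d}. \tag{5}
$$

With $x=(x_1,x_2)$, the closed loop becomes

$$
\dot x=Ax+B(d+w),\qquad
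A=\begin{bmatrix}A_1-B_1K_1&0\\0&A_2-B_2K_2\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\0\end{bmatrix}, \tag{6}
$$

and $\|B\|=1$. Perturbations are locally integrable. Solutions are locally absolutely continuous and satisfy (6) almost everywhere.

The model (4) identifies the derivative of $\mathbf j_{\rm e}\theta_{\rm e}$ with $\boldsymbol\Omega_{\rm e}$. For a rigid body this is exact for rotations in a fixed plane, but not in general. Both [1, Theorem 1] and the theorem below are statements about (4) as written.

### B. Rotational Error Bound

The rotation $R_{\rm e}$ fixes the component of $\mathbf n$ normal to its plane. It moves the other component along a circular arc of radius at most $1$ and angle $|\theta_{\rm e}|$. A chord is no longer than its arc, so (3) gives

$$
\|\mathbf t_{\rm e}\|\le|\theta_{\rm e}|\le\|x_2\|.
$$

By (2) and (5), $f/m\le\|g\mathbf e_3-\ddot{\boldsymbol\xi}_{\rm d}\|+\|K_1\|\|x_1\|$. Hence, when $\ddot{\boldsymbol\xi}_{\rm d}$ is bounded,

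$$
\|d\|\le k\,(1+\|x\|)\,\|x_2\|,\qquad
k:=\|K_1\|+\sup_{t\ge0}\|g\mathbf e_3-\ddot{\boldsymbol\xi}_{\rm d}(t)\|<\infty. \tag{7}
$$

## IV. CLOSED-LOOP STABILITY ANALYSIS

**Definition 1.** The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at $0$. Its unbounded members form the class $\mathcal K_\infty$. A function $\beta(r,t)$ belongs to $\mathcal{KL}$ if it is in $\mathcal K$ for each fixed $t$ and decreases to $0$ as $t\to\infty$ for each fixed $r$.

**Definition 2** (see [1]–[3]). Consider the estimates

$$
\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0)+\mu\Big(\sup_{t_0\le s\le t}\|w(s)\|\Big), \tag{8}
$$

$$
\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0)+\mu_1\Big(\int_{t_0}^t\mu_2(\|w(s)\|)\,ds\Big), \tag{9}
$$

required along every solution for all $t\ge t_0\ge0$. The functions $\beta\in\mathcal{KL}$ and $\mu,\mu_1,\mu_2\in\mathcal K_\infty$ must not depend on $t_0$, on $w$, or on the solution. The system is:

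- *ISS* if an estimate (8) holds for all inputs;
- *ISS with respect to small inputs* if an estimate (8) holds for all inputs whose amplitude is below some fixed positive threshold;
- *iISS* if an estimate (9) holds for all inputs;
- *Strongly iISS* if it has the last two properties.

**Theorem 1** (Closed-loop stability). *Suppose that $\sup_{t\ge0}\|\ddot{\boldsymbol\xi}_{\rm d}(t)\|<\infty$ and that $A_1-B_1K_1$ and $A_2-B_2K_2$ are Hurwitz. Then the error dynamics (4) under the controller (5) are both ISS and iISS. In particular, they are Strongly iISS.*

*Proof.* Since $A$ is Hurwitz, there are $M\ge1$ and $\lambda>0$ such that $\|e^{At}\|\le Me^{-2\lambda t}$ for $t\ge0$. Put $c=M+kM^2/\lambda$. We use only (6) and (7), whose constants do not depend on time, so we may take $t_0=0$.

Fix a solution on an interval $[0,T]$, let $r=\|x(0)\|$, and define

$$
v(t)=\int_0^te^{A(t-s)}Bw(s)\,ds,\qquad
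\nu=\max_{0\le t\le T}\|v(t)\|,\qquad
y(t)=1+\nu+e^{\lambda t}\|x(t)-v(t)\|.
$$

Then $1+\|x(t)\|\le y(t)$ on $[0,T]$. Also, $x_2(t)$ is the lower block of $e^{At}x(0)$, so $\|x_2(t)\|\le Mre^{-2\lambda t}$. By (7),

$$
\|d(t)\|\le kMr\,e^{-2\lambda t}y(t).
$$

Variation of constants in (6) gives

$$
x(t)-v(t)=e^{At}x(0)+\int_0^te^{A(t-s)}Bd(s)\,ds.
$$

Taking norms and using $\|e^{A\tau}\|\le Me^{-\lambda\tau}$ for $\tau\ge0$, we obtain

$$
y(t)\le1+\nu+Mr+kM^2r\int_0^te^{-\lambda s}y(s)\,ds.
$$

Since $1+\nu+Mr\le(1+\nu)e^{Mr}$, Gronwall's inequality (1) yields $y(T)\le(1+\nu)e^{cr}$. Subtracting $1+\nu$ and dividing by $e^{\lambda T}$ gives

$$
\|x(T)-v(T)\|\le(1+\nu)\rho,\qquad \rho:=(e^{cr}-1)e^{-\lambda T}. \tag{10}
$$

Let $\varphi(s)=s+s^2$. As $\rho\nu\le\rho^2+\nu^2$,

$$
\|x(T)\|\le\rho+\nu+\rho\nu\le\varphi(\rho)+\varphi(\nu). \tag{11}
$$

The function $\beta(r,T):=\varphi\big((e^{cr}-1)e^{-\lambda T}\big)$ is of class $\mathcal{KL}$. The definition of $v$ gives

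$$
\nu\le\frac M{2\lambda}\sup_{0\le s\le T}\|w(s)\|
\qquad\text{and}\qquad
\nu\le M\int_0^T\|w(s)\|\,ds. \tag{12}
$$

Inserting the first bound in (11) proves (8) with $\mu(s)=\varphi\big(Ms/(2\lambda)\big)$. Inserting the second proves (9) with $\mu_1=\varphi$ and $\mu_2(s)=Ms$, and also excludes finite escape times. ∎

The estimates in the proof describe the closed loop further. We again take $t_0=0$.

(i) If $w\equiv0$, then $v\equiv0$ and (10) reads $\|x(t)\|\le(e^{c\|x(0)\|}-1)e^{-\lambda t}$. The origin of the error model is thus uniformly globally asymptotically stable, with an exponential rate independent of the initial state.

(ii) If $w$ is bounded, then $\nu$ is bounded independently of $T$, and (10) shows that $x-v$ tends to zero exponentially. The long-term effect of the perturbation is therefore exactly that on the uncoupled linear system. For example, a constant $w$ of any size gives $x(t)\to-A^{-1}Bw$. The theorem of [1] gives no boundedness guarantee for large sustained perturbations.

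(iii) The Cauchy–Schwarz inequality gives $\nu^2\le\frac{M^2}{4\lambda}\int_0^T\|w(s)\|^2ds$. Together with (11) and (12), this shows that (9) also holds with $\mu_1$ equal to the identity and $\mu_2(s)=Ms+M^2s^2/(4\lambda)$.

## V. COMPARATIVE ANALYSIS

Table I lists the ingredients of the two proofs, which have the same hypotheses.

**TABLE I.** Ingredients of the stability proofs.

| Ingredient | Proof in [1] | Present proof |
|---|---|---|
| Thrust direction error | Rotor expansion along three axes | A chord is no longer than its arc |
| Use of the Hurwitz property | Two Lyapunov equations | One bound on $e^{At}$ |
| Coupling term | Integral rescaling of one quadratic form, square root of the other | One use of Gronwall's inequality |
| Case distinction | $x_2(t_0)=0$ or $x_2(t_0)\ne0$ | None |
| Passage to trajectory estimates | Lyapunov criterion [2, Theorem 1] | $\rho\nu\le\rho^2+\nu^2$ |
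| Comparison functions | Not explicit | Explicit |
| Conclusion | iISS, and ISS for small inputs | iISS, and ISS for all inputs |

One could instead regard $x_2$ as an input of the translational subsystem and use the bilinear estimates of [7], [8]. Those estimates already require a Gronwall argument, and they leave a term depending on $\int_0^t\|x_2(s)\|\,ds$. This term does not tend to zero and is not controlled by $w$, so it fits in neither summand of (8) or (9). A further cascade argument, of the kind in [5], is then required.

Subtracting $v$ removes that second stage. In (10), all dependence on the initial state lies in $\rho$, which decays. All dependence on the perturbation lies in $\nu$, which is computed from a linear system. ISS and iISS then differ only in which of the two bounds (12) is used.

## VI. CONCLUSIONS

The stability theorem of [1] follows from an elementary bound on rotations and one application of Gronwall's inequality. With bounded reference acceleration and Hurwitz closed-loop matrices, the error model is ISS as well as iISS, with explicit gains.

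### A. Future Work

The proof relies on the exponential decay of the rotational error, independently of the perturbation. It does not cover persistent torque disturbances or the exact nonlinear kinematics of the error rotor. Both would need a separate analysis of the rotational subsystem.
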